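# Biproper Transformations of Size-Independent Depth for the Entire Sequence of Maximum Degree of Minors

Claude

*Autonomous unpublished manuscript*

**Abstract** Weighted bipartite matching bounds the maximum degree of minors of each order in a Laurent polynomial matrix $A(x)$. A suitable biproper equivalence $A\mapsto UAV$ makes all these bounds exact at once. We ask how many powers of $1/x$ this requires. If the exponents in $A$ lie in an interval of length $d\ge1$, we show that $U$ and $V$ can be taken to be polynomials in $1/x$ of degree at most $4d$ over an infinite field and $7d$ over a finite field, whatever the size of $A$. Degree $\lfloor d/2\rfloor$ can be necessary.

Both sides are needed. For $d\ge2$ and rank $r\ge2$, row transformations alone can require degree $(r-1)d$. They can require degree $(r-1)(d-1)$ even when a constant column transformation is allowed.

**Keywords** Combinatorial relaxation · Degree of minor · Biproper equivalence · Minimal basis

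## 1 Introduction

The maximum degrees $\delta_k$ of the minors of order $k$ determine the Smith–McMillan form at infinity (Verghese–Kailath [10]), which is used in control theory and in the index analysis of DAEs. Combinatorial relaxation (Murota [6,7], Iwata–Murota–Sakuta [5]) estimates $\delta_k$ by the maximum weight $\hat\delta_k$ of a matching of size $k$. It then modifies the matrix by biproper transformations until the estimate is correct.

The algorithm of Murota–Sato [8] uses only row modifications, and its final matrix has correct estimates for all orders up to the rank $r$. If the exponents of the input lie in an interval of length $d$, it makes $O(dr)$ modifications, each of which may introduce lower powers of $x$. This raises a question about the final matrix. *Must the degree in $1/x$ of the transformation, and with it the length of the entries, grow with the size of the input?* We call this degree the *depth*.

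For pencils the answer is no, because the Kronecker form is reached by constant matrices. Iwata [4] used constant transformations to save a factor $r$ in combinatorial relaxation for pencils. For $d\ge2$, the best bound we are aware of is $O(dr)$, obtained by truncating a Smith–McMillan multiplier. The truncation in Oki's algorithm [9] has the same order of magnitude. Gupta–Sarkar–Storjohann–Valeriote [3] obtain, for nonsingular matrices, a row transformation whose *inverse* has depth at most $d$, but the transformed matrix can still have entries of degree $dr$.

We show that the answer is no for every $d$: depth $O(d)$ suffices when both sides are transformed, and this order is optimal. The proof cuts long vectors into short pieces, an idea known as partial linearization [3]. That technique enlarges the matrix to hold the pieces. Here the size is fixed, so we store the pieces in existing columns and choose them so that the rows which annihilate their images remain short.

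Section 2 collects preliminaries, and Section 3 constructs the transformation. Section 4 gives an example on which row transformations must be deep. Section 5 proves the two-sided lower bound and a sharp bound for the depth of the inverse. Section 6 concludes.

## 2 Preliminaries

### 2.1 Maximum Degree of Minors and Its Relaxation

Let $A(x)$ be a nonzero $m\times n$ rational matrix of rank $r$ over a field $F$. Write $\delta_k(A)$ for the maximum degree in $x$ of a minor of order $k$. Write $\hat\delta_k(A)$ for the maximum of $\sum_{(i,j)\in M}\deg_xA_{ij}$ over matchings $M$ of size $k$ between rows and columns, where $\deg_x0=-\infty$. Then $\delta_k\le\hat\delta_k$. We call $A$ *entirely tight* if equality holds for all $1\le k\le\min(m,n)$.

The *width* of a Laurent polynomial matrix is the difference between its largest and smallest exponents. A square rational matrix is *biproper* if it and its inverse have no pole at $x=\infty$. Multiplication by biproper matrices preserves every $\delta_k$. A biproper matrix has *depth at most $e$* if it has the form
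$$C_0+C_1x^{-1}+\dots+C_ex^{-e},\qquad \det C_0\ne0 .$$

Put $z=1/x$. Multiplication by a power of $x$ does not affect tightness. We therefore replace a matrix of width at most $d$ by a polynomial matrix $B(z)$ of degree at most $d$.

From now on, $\deg$ is the degree in $z$, and $\nu=-\deg_x$ is the order at $z=0$. For a vector, $\nu$ is the minimum over its entries. Let $\mathcal O=\{g\in F(z)\mid\nu(g)\ge0\}$, let $P_N$ be the space of polynomials of degree at most $N$, and write $t_+=\max(t,0)$.

### 2.2 Minimal Bases and the Index Sum Theorem

We identify $P_N$ with the binary forms of degree $N$. A *place* $\pi$ is a monic irreducible polynomial in $z$, or the point $z=\infty$, which has degree one. It has a local ring $\mathcal O_\pi$ and a residue field $F_\pi$, and we also write $\pi$ for a uniformizer. At $\infty$, an element $g\in P_N$ is read as $z^{-N}g$, so its value there is its coefficient of $z^N$.

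**Proposition 1 (Forney [2])** *The module $K$ of polynomial vectors in a subspace of $F(z)^m$ has a basis $u_i\in P_{\eta_i}^m$, with $\eta_i=\deg u_i$, whose values are linearly independent at every place. Moreover,*
$$\dim_F(K\cap P_N^m)=\sum_i(N+1-\eta_i)_+ .$$

Such a basis is called *minimal*, and the $\eta_i$ are the *minimal indices*.

For $B\in P_d^{m\times n}$ of rank $r$, let $e_1(\pi)\le\dots\le e_r(\pi)$ be the exponents of its Smith form over $\mathcal O_\pi$.

**Proposition 2 (Index Sum Theorem [1])** *The sum of $\sum_{\pi,k}e_k(\pi)\deg\pi$ and all minimal indices of the left and right kernels of $B$ equals $rd$.*

### 2.3 Smith–McMillan Form at Infinity

Put $e_k=e_k(z)$ for $k\le r$, and $e_k=\infty$ for $k>r$. Then $\delta_k(B)=-(e_1+\dots+e_k)$. There are bases $v_1,\dots,v_n$ of $\mathcal O^n$ and $w_1,\dots,w_m$ of $\mathcal O^m$ such that
$$Bv_k=z^{e_k}w_k\quad(k\le r),\qquad Bv_k=0\quad(k>r).$$

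For $k\le r$, truncating $v_k$ modulo $z^{e_k+1}$ changes neither $v_k(0)$ nor $w_k(0)$. We may therefore assume $v_k\in P_{e_k}^n$, and then $w_k\in P_d^m$. We take $v_{r+1},\dots,v_n$ to be a minimal basis of the right kernel.

Set $\varepsilon_k=e_k$ for $k\le r$ and $\varepsilon_k=\deg v_k$ for $k>r$, so that $\deg v_k\le\varepsilon_k\le e_k$. With $\phi_k=\sum_{\pi\ne z}e_k(\pi)\deg\pi$, Proposition 2 gives
$$\sum_{k\le r}(e_k+\phi_k)+\sum_{k>r}\varepsilon_k\le rd.\tag{1}$$

Let $[v]_i$ be the sum of the terms of $v$ of degree less than $i$. For $1\le i\le e_k$, the vector $B[v_k]_i$ is divisible by $z^i$ and has degree less than $d+i$. Hence
$$z^{-i}B[v_k]_i\in P_{d-1}^m\qquad(1\le i\le e_k).\tag{2}$$

### 2.4 Dual Solutions

We certify tightness by weak duality for the matching problem, as in [7,8].

**Lemma 1** *Let $T=UBV$ with $U,V$ biproper. Suppose that for every integer $\tau\ge0$ there are nonnegative vectors $p,q$ satisfying*
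$$\nu(T_{ij})+p_i+q_j\ge\tau\quad\text{for all }i,j,\tag{3}$$
$$\sum_ip_i+\sum_jq_j=\sum_{k\le r}(\tau-e_k)_+ .\tag{4}$$
*Then $T$ is entirely tight.*

*Proof* Summing (3) over a matching of size $k$ gives
$$\hat\delta_k(T)\le\sum_{l\le r}(\tau-e_l)_+-k\tau .$$
For $k\le r$ and $\tau=e_k$, the right side is $\delta_k(T)$. For $k>r$, it tends to $-\infty$ as $\tau\to\infty$. □

Taking $U=I$, $V=(v_1,\dots,v_n)$, $p=0$ and $q_k=(\tau-e_k)_+$ gives the depth bound $rd$ mentioned in Section 1. By transposition, the same bound holds for row transformations.

## 3 Construction of the Transformation

**Theorem 1** *Let $A(x)$ be a Laurent polynomial matrix of width at most $d$, where $d\ge1$. There are biproper matrices $U,V$ such that $UAV$ is entirely tight and both have depth at most $4d$ if $F$ is infinite, and at most $7d$ if $F$ is finite.*

**Outline of the Construction**

**Step 0:** Cut the long vectors $v_k$ into pieces. There are fewer cuts than short vectors.

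**Step 1:** Find a space of corrections whose values have large rank at every place other than $z$.

**Step 2:** At each cut, combine the vector (2) with a correction and the image of a short vector, so that the left kernels keep bases of small degree. These kernels give $U$.

**Step 3:** Store the pieces in the columns of the short vectors used in Step 2. This gives $V$.

**Step 4:** Verify (3) and (4).

Throughout this section,
$$(c,s)=\begin{cases}(2d,\,0)&\text{if $F$ is infinite},\\(3d,\,d-1)&\text{if $F$ is finite},\end{cases}\qquad \omega=d+s+1 .$$

### 3.1 Cutting the Long Vectors

Let $\rho$ be the number of $k\le r$ with $e_k+\phi_k<c$. The sequence $e_k+\phi_k$ is nondecreasing, and $\rho\ge1$ by (1). Put
$$\phi=\phi_\rho,\qquad a=c-1-\phi,\qquad \gamma_j=a+1+jc\quad(j\ge1).$$
Then $e_\rho\le a<c$. Let $\ell_k$ be the number of $j\ge1$ with $\gamma_j\le\varepsilon_k$. A *cut* is a pair $(k,j)$ with $1\le j\le\ell_k$, and $\kappa$ denotes the number of cuts. Note that $\ell_k=0$ for $k\le\rho$.

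**Lemma 2** *We have $\rho>2\kappa$ if $F$ is infinite, and $\rho>3\kappa$ if $F$ is finite.*

*Proof* We show that $c\kappa<\rho d$, and may assume $\kappa>0$. If $\ell_k>0$, then $c\ell_k\le\varepsilon_k+\phi-c$. For $\rho<k\le r$ it follows that $c\ell_k\le e_k+\phi_k-c$, which also holds when $\ell_k=0$. For $k>r$ we have $c\ell_k\le\varepsilon_k$, with strict inequality if $\ell_k>0$. By (1),
$$c\kappa\le rd-(r-\rho)c\le\rho d .$$
The second inequality is strict if $\rho<r$. If $\rho=r$, some $k>r$ has $\ell_k>0$, so the first is strict. □

### 3.2 The Space of Corrections

The matrix $B$ may lose much of its rank at a place $\pi\ne z$. To compensate, let $f\in P_\phi$ be the binary form that vanishes to order $e_\rho(\pi)$ at each place $\pi\neq z$, normalized by $f(0)=1$. Define the $F$-vector space
$$\mathcal G=\{g\in P_d^m\mid fg=Bh\text{ for some }h\in P_\phi^n\}.$$

**Lemma 3** *At every place $\pi\ne z$, the values of the elements of $\mathcal G$ span an $F_\pi$-space of dimension at least $\rho$.*

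*Proof* The columns of $B$ belong to $\mathcal G$. This suffices if $b:=e_\rho(\pi)$ is zero. Otherwise, take Smith bases over $\mathcal O_\pi$, with $Bv'_k=\pi^{e_k(\pi)}w'_k$.

The map $P_\phi\to\prod_{\pi'}\mathcal O_{\pi'}/(f)$ has kernel $Ff$, and its target has dimension $\phi$. It is therefore surjective. For $k\le\rho$, choose $h\in P_\phi^n$ that is congruent modulo $f$ to $\pi^{b-e_k(\pi)}v'_k$ at $\pi$, and to zero at all other places.

Then $Bh$ is divisible by the form $f$, so $g=Bh/f$ belongs to $\mathcal G$. At $\pi$ we have $g=(\pi^b/f)w'_k+Bu$, where $\pi^b/f$ is a unit and $u\in\mathcal O_\pi^n$. Thus the span contains the independent values of $w'_1,\dots,w'_\rho$. □

Put $\mathcal G_s=\mathcal G+z\mathcal G+\dots+z^s\mathcal G$. Every $g\in\mathcal G_s$ satisfies $fg=Bh$ for some $h\in P_{\phi+s}^n$.

### 3.3 Row Transformation

**Lemma 4** *For any $y_1,\dots,y_\kappa\in P_{d-1}^m$, there are distinct indices $\sigma_1,\dots,\sigma_\kappa\le\rho$ and vectors $g_1,\dots,g_\kappa\in\mathcal G_s$ with the following property. Put*
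$$W_i=w_{\sigma_i}+z(y_i+g_i)\in P_\omega^m .$$
*Then, for $0\le j\le\kappa$, the module*
$$K_j=\{u\in F[z]^{1\times m}\mid uW_1=\dots=uW_j=0\}$$
*has rank $m-j$, and all its minimal indices are at most $3\omega-2$.*

*Proof* The assertion holds for $K_0$. Suppose that $W_1,\dots,W_j$ have been chosen, with $j<\kappa$.

*Choice of the index.* By Proposition 2, the minimal indices of $K_j$ sum to at most $j\omega$, so at most $j$ of them are $\omega$ or more. Let $Y$ be the matrix whose rows $u_i$ are the members of a minimal basis with degree $\eta_i<\omega$. It has at least $m-2j$ rows. Its value at any place therefore has a right kernel of dimension at most $2j$.

Since $\rho>2j$, some $\sigma\le\rho$ satisfies $Y(0)w_\sigma(0)\ne0$. This index has not been used, because $Y(0)w_{\sigma_i}(0)=Y(0)W_i(0)=0$ for $i\le j$. Set $\sigma_{j+1}=\sigma$.

*Choice of the correction.* For $g\in\mathcal G_s$, put $W=w_\sigma+z(y_{j+1}+g)$. We claim that for some $g$ the forms $u_iW\in P_{\eta_i+\omega}$ have no common zero.

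They never all vanish at the place $z$. At any other place, including $\infty$, the form $z\in P_1$ is nonzero, and by Lemma 3 the values of $Y\mathcal G$ span a space of dimension at least $\rho-2j$. By Lemma 2 this dimension is at least $3$, and at least $4$ when $F$ is finite.

Suppose that $F$ is infinite, with algebraic closure $\bar F$. For each nonzero point of $\mathbb P^1(\bar F)$, the $g\in\mathcal G\otimes\bar F$ for which $YW$ vanishes there form an empty set or an affine subspace of codimension at least $3$. As the point ranges over a curve, these sets lie in a proper Zariski closed subset. Since $\mathcal G$ is Zariski dense, the claim follows.

Suppose that $|F|=Q<\infty$, so that $\omega=2d$. Take a basis $g^{(l)}$ of $\mathcal G$, and let $g=\sum_l\alpha_lg^{(l)}$ with independent uniform $\alpha_l\in P_{d-1}$. At a place $\pi\ne z$ of degree $i$, some four of the vectors $Yg^{(l)}$ have independent values. Once the other coefficients are fixed, the vanishing of $YW$ at $\pi$ prescribes the values of these four $\alpha_l$ there. This has probability at most $Q^{-4\min(i,d)}$.

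Some entry of $YW$ is a nonzero form of degree at most $4d-1$, so only places with $i\le4d-1$ matter. There are at most $Q^i$ places $\pi\ne z$ of degree $i$, and at most $Q^i/2$ if $i\ge2$. The probability of a common zero is thus at most
$$\sum_{i=1}^{d}Q^{-3i}+\frac{Q^{-4d}}2\sum_{i=d+1}^{4d-1}Q^i\le\frac17+\frac12<1 .$$
This proves the claim. Fix such a $g$, and set $g_{j+1}=g$ and $W_{j+1}=W$. Since $YW\neq0$, the rank of $K_{j+1}$ is $m-j-1$.

*The new minimal indices.* Binary forms of degree at most $D$ without a common zero generate all forms of degree at least $2D-1$. Indeed, this may be checked over $\bar F$. There the ideal contains two coprime forms of degree $D$, and their Sylvester matrix is nonsingular.

With $D=2\omega-1$, it follows that $u\mapsto uW$ maps $K_j\cap P_N^m$ onto $P_{N+\omega}$ whenever $N\ge3\omega-3$. For these $N$,
$$\dim(K_{j+1}\cap P_N^m)=\dim(K_j\cap P_N^m)-(N+\omega+1).$$
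Subtract the equation for $N=3\omega-3$ from that for $N=3\omega-2$. By Proposition 1 and the induction hypothesis, $K_{j+1}$ has $m-j-1$ minimal indices that are at most $3\omega-2$. These are all of its indices. □

Define the *height* of a cut $(k,j)$ to be $e_k+1-\gamma_j\in\{1,2,\dots,\infty\}$. Number the cuts $\lambda=1,\dots,\kappa$ in order of nonincreasing height, and identify each cut with its number. By (2), we may apply Lemma 4 to
$$y_\lambda=z^{-\gamma_j}B[v_k]_{\gamma_j}\qquad(\lambda=(k,j)).$$

The values of the $K_j$ at $z=0$ form a decreasing chain of subspaces of dimensions $m-j$. Each value is attained by an element of $K_j$ of degree at most $3\omega-2$. We can therefore choose rows $U_i\in K_{\min(i-1,\kappa)}$, for $1\le i\le m$, of at most this degree and with independent values at $0$.

The resulting matrix $U$ is biproper and satisfies
$$U_iW_\lambda=0\qquad(i>\lambda).\tag{5}$$
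Its depth is at most $3\omega-2$. This is $3d+1\le4d$ if $F$ is infinite, and $6d-2$ if $F$ is finite.

### 3.4 Column Transformation

For a cut $\lambda=(k,j)$, write $\sigma=\sigma_\lambda$, choose $h_\lambda\in P_{\phi+s}^n$ with $Bh_\lambda=fg_\lambda$, and put
$$\zeta_{k,j}=z^{-e_\sigma}v_\sigma+zh_\lambda/f .$$
For each $k$ with $\ell_k>0$, also put $\zeta_{k,\ell_k+1}=0$. Every $f\zeta_{k,j}$ is a Laurent polynomial vector with exponents in $[-a,\ \phi+s+1]$. Define
$$\theta_{k,j}=z^{1-\gamma_j}[v_k]_{\gamma_j}+\zeta_{k,j}\qquad(1\le j\le\ell_k+1).$$
The last truncation is $v_k$ itself, so
$$B\theta_{k,j}=W_{(k,j)}\quad(j\le\ell_k),\qquad \nu(B\theta_{k,\ell_k+1})= e_k+1-\gamma_{\ell_k+1}.\tag{6}$$

The columns of $V$ are of three kinds:

- (V1) $V_k=fz^{a+c}\theta_{k,1}$ if $\ell_k>0$;
- (V2) $V_\sigma=fz^{e_\sigma}(\theta_{k,j}-z^c\theta_{k,j+1})$ if $\sigma=\sigma_{(k,j)}$;
- (V3) $V_l=v_l$ for every other $l$.

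These cases do not overlap, because the $\sigma_\lambda$ are distinct and at most $\rho$, whereas $\ell_k>0$ implies $k>\rho$.

**Lemma 5** *The matrix $V$ is biproper of depth at most $2c+s$.*

*Proof* In case (V1),
$$V_k=f[v_k]_{\gamma_1}+z^{a+c}f\zeta_{k,1}.$$
In case (V2), with $\lambda=(k,j)$,
$$V_\sigma=fv_\sigma+z^{e_\sigma+1}h_\lambda-fz^{e_\sigma}\xi-z^{e_\sigma+c}f\zeta_{k,j+1},$$
where $\xi=z^{1-\gamma_j}([v_k]_{\gamma_{j+1}}-[v_k]_{\gamma_j})$ has exponents in $[1,c]$.

Since $0\le e_\sigma\le a<c$, all terms in both expressions are polynomial, and all but the first vanish at $0$. Their degrees are at most $a+c+\phi+s+1=2c+s$. In case (V3), $\deg v_l<\gamma_1\le2c$. Finally, $V(0)=(v_1(0),\dots,v_n(0))$ is nonsingular. □

Here $2c+s$ equals $4d$ if $F$ is infinite, and $7d-1$ if $F$ is finite.

### 3.5 Verification of Tightness

*Proof of Theorem 1* It remains to apply Lemma 1 to $T=UBV$. Fix $\tau\ge0$. For a cut $\lambda=(k,j)$, put
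$$p_\lambda=\min\{(\tau-a)_+,\ e_k+1-\gamma_j\},\qquad q_{\sigma_\lambda}=(\tau-e_{\sigma_\lambda})_+-p_\lambda .$$
Put $p_i=0$ for $i>\kappa$, and $q_l=(\tau-e_l)_+$ for the remaining columns. These numbers are nonnegative because $e_{\sigma_\lambda}\le a$, and they satisfy (4).

The sequence $p_i$ is nonincreasing, so (5) gives $\nu(U_iW_\lambda)+p_i\ge p_\lambda$ for all $i$ and $\lambda$. Together with (6), this yields
$$\nu(U_iB\theta_{k,j})+p_i\ge\min\{(\tau-a)_+,\ e_k+1-\gamma_j\}\qquad(1\le j\le\ell_k+1).\tag{7}$$

For a column of kind (V1), inequality (7) and $\gamma_1=a+c+1$ give
$$\nu(T_{ik})+p_i\ge\min\{a+c+(\tau-a)_+,\ e_k\}\ge\min\{\tau,e_k\}=\tau-q_k .$$
For kind (V2), apply (7) to $j$ and $j+1$, and use $\gamma_{j+1}=\gamma_j+c$. This gives
$$\nu(T_{i\sigma})+p_i\ge e_\sigma+p_{(k,j)}\ge\tau-q_\sigma .$$
For kind (V3), $\nu(T_{il})\ge e_l\ge\tau-q_l$. Thus (3) holds. □

## 4 Example

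In this section we show that nonconstant column transformations cannot be omitted from Theorem 1.

*Example 1* Let $d,r\ge2$ and $\psi=z+z^d$. Repeated division by $\psi$ gives $b_0,\dots,b_{r-1}\in P_d$ with $\sum_ib_i\psi^i=z^{rd}$. Put
$$B_0=\begin{pmatrix}\psi&-1&&\\&\ddots&\ddots&\\&&\psi&-1\\b_0&\cdots&b_{r-2}&b_{r-1}\end{pmatrix},\qquad v=\begin{pmatrix}1\\\psi\\\vdots\\\psi^{r-1}\end{pmatrix}.$$
Then $B_0v=(0,\dots,0,z^{rd})^\top$, $\det B_0=\pm z^{rd}$, and $B_0(0)$ has rank $r-1$. Choose a constant nonsingular matrix $S$ with $S(1,\dots,1)^\top=v(0)$, and let $B=B_0S$.

**Theorem 2** *Let $B$ be the matrix of Example 1, over any field. Let $U$ be biproper of depth at most $e$, and let $V$ be constant and nonsingular. If $T=UBV$ satisfies $\hat\delta_r(T)=\delta_r(T)$, then $e\ge(r-1)(d-1)$. If moreover $V=I$, then $e\ge(r-1)d$ and $T$ has width at least $rd$.*

*Proof* Choose a row $i$ such that the other rows of $T(0)$ are independent. Let $\Delta$ be the column vector of the cofactors of row $i$. Then $\Delta(0)\ne0$ and $T\Delta\equiv0\pmod{z^{rd}}$. Hence $B_0SV\Delta\equiv0\pmod{z^{rd}}$, and the first $r-1$ rows of $B_0$ give
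$$\Delta\equiv\chi\,(SV)^{-1}v\pmod{z^{rd}}$$
for a unit $\chi\in\mathcal O$.

Each entry of $(SV)^{-1}v$ is a nontrivial $F$-linear combination of $1,\psi,\dots,\psi^{r-1}$, and $\nu(\psi)=1$. Thus $\nu(\Delta_j)\le\beta$ for all $j$, where $\beta=r-1$. If $V=I$, the choice of $S$ allows $\beta=0$.

After row $i$ and column $j$ are deleted, there is therefore a perfect matching whose orders sum to at most $\beta$. Tightness forces $\nu(T_{ij})\ge rd-\beta$ for every $j$. Since row $i$ is nonzero, $d+e\ge\deg T\ge rd-\beta$. The assertion on the width follows from $T(0)\ne0$. □

In particular, on this input every algorithm that ends with a tight Laurent polynomial matrix through row modifications of finite depth, including that of [8], reaches width at least $rd$. By Theorem 1, two-sided transformations need only width $O(d)$. The Smith–McMillan form itself does not admit this saving, since it contains the entry $z^{rd}$.

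## 5 Worst Case Analysis

### 5.1 Two-Sided Transformations

**Theorem 3** *Let $\alpha,\beta\ge0$ and $r\ge2$ be integers. Over any field, there is a nonsingular $r\times r$ matrix $B$ such that $\hat\delta_2(UBV)>\delta_2(UBV)$ for all biproper $U$ and $V$ of depths at most $\alpha$ and $\beta$, respectively. Its width is $\alpha+\beta+2$ if $r=2$, and $\alpha+\beta+3$ otherwise.*

*Proof* Put $t=\alpha+\beta+3$ and
$$B=\begin{pmatrix}1+z&z^{\beta+1}\\z^{\alpha+1}&z^{t-1}\end{pmatrix}\oplus z^tI_{r-2}.$$
The first block has determinant $z^t$, so $\delta_2(B)=-t$. Moreover, $B\equiv(1+z)uv^\top\pmod{z^t}$, where
$$u=\Bigl(1,\frac{z^{\alpha+1}}{1+z},0,\dots,0\Bigr)^{\!\top},\qquad v=\Bigl(1,\frac{z^{\beta+1}}{1+z},0,\dots,0\Bigr)^{\!\top}.$$

Since $\deg U\le\alpha$, the coefficients of $z^0$ and $z^{\alpha+1}$ in $Uu$ are the first two columns of $U(0)$. They are independent, so there are $i\ne i'$ with $\nu((Uu)_i)=0$ and $\nu((Uu)_{i'})\le\alpha+1$. Likewise, there are $j\ne j'$ with $\nu((V^\top v)_j)=0$ and $\nu((V^\top v)_{j'})\le\beta+1$.

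For $T=UBV$ we obtain $\nu(T_{ij})=0$ and $\nu(T_{i'j'})\le t-1$. Hence $\hat\delta_2(T)>-t$. □

Taking $\alpha=\beta$, we see that a depth bound valid for all matrices of width at most $d$ is at least $\lfloor d/2\rfloor$. For each fixed size $r\ge3$, it is at least $\lfloor(d-1)/2\rfloor$.

### 5.2 Depth of the Inverse

If we bound $U^{-1}$ instead of $U$, a constant $V$ suffices and the optimal bound can be determined. The following theorem lowers the bound $d$ that follows from [3] and covers singular matrices. For $d=1$, it recovers the constant transformations for pencils.

**Theorem 4** *Let $A(x)$ be a Laurent polynomial matrix of width at most $d$, where $d\ge1$, over any field. There are a biproper $X$ of depth at most $d-1$ and a constant nonsingular $V$ such that $X^{-1}AV$ is entirely tight. The bound $d-1$ is best possible.*

*Proof* Write $v_k=\sum_jz^jv_{k,j}$ with $v_{k,j}\in F^n$. Let $L$ be the $\mathcal O$-module generated by the terms $z^jv_{k,j}$ with $j<e_k$. Choose the columns $V_l$ of $V$ to be a basis of $F^n$ adapted to the increasing chain
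$$\operatorname{span}\{v_{k,j}\mid j\le i,\ j<e_k\},\qquad i=0,1,\dots .$$
Then $L=\bigoplus_lz^{s_l}\mathcal OV_l$ for some $s_l\in\{0,1,\dots,\infty\}$, where $z^\infty=0$.

The module $L$ is also generated by the truncations $[v_k]_i$ with $1\le i\le e_k$. By (2), $BL$ is generated by vectors $z^iy$ with $i\ge0$ and $y\in P_{d-1}^m$. Since $BL$ is free and $\mathcal O$ is local, some of these form a basis. Among all bases $\{z^{i_l}y_l\}$ of this shape, choose one that maximizes $\sum_li_l$. The maximum exists because the sum is at most the least order of a maximal minor, which does not depend on the basis.

The vectors $y_l(0)$ are independent. Otherwise, take a nontrivial relation $\sum_lc_ly_l(0)=0$, and an index $l^*$ with $c_{l^*}\ne0$ and $i_{l^*}$ largest. Replacing $z^{i_{l^*}}y_{l^*}$ by $z^{i_{l^*}+1}(z^{-1}\sum_lc_ly_l)$ gives a basis of the same shape with a larger sum.

Complete the $y_l$ by constant columns to a biproper matrix $X$, and set $i_l=\infty$ for the added columns. Given $\tau$, put $p_l=(\tau-i_l)_+$ and $q_l=\min(\tau,s_l)$. Then
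$$M:=L+z^\tau\mathcal O^n=\bigoplus_lz^{q_l}\mathcal OV_l,\qquad \Lambda:=\mathcal O^m+z^{-\tau}BM=\bigoplus_lz^{-p_l}\mathcal OX_l .$$
This gives (3) for $T=X^{-1}BV$. By the definition of $L$, the module $M$ contains
$$M_0:=\{v\in\mathcal O^n\mid Bv\in z^\tau\mathcal O^m\}=\bigoplus_kz^{(\tau-e_k)_+}\mathcal Ov_k .$$
Hence $z^{-\tau}B$ induces an isomorphism $M/M_0\cong\Lambda/\mathcal O^m$. It follows that $\sum p_l+\sum q_l=\dim_F\mathcal O^n/M_0$, which is (4).

For sharpness when $d\ge2$, apply Theorem 3 with $r=2$, $\alpha=d-2$ and $\beta=0$. The inverse of a $2\times2$ biproper matrix differs from its adjugate by a unit of $\mathcal O$, and the adjugate has the same depth as the matrix. □

## 6 Conclusion

For Laurent polynomial matrices of width $d\ge2$ and rank $r\ge2$, the worst-case depth needed to make the entire sequence of matching estimates exact is $\Theta(d)$ with two-sided transformations. It is $\Theta(dr)$ when one side must be constant. The growth of the entries with the rank is therefore a cost of modifying only one side.

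These are existence results, and we make no claim about running time. The optimal coefficient of $d$ in Theorem 1 remains open. Over infinite fields it lies between $1/2$ and $4$.
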